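# Stochastic Gradient Hamiltonian Monte Carlo with Score Friction: The Optimal Rate for Nonconvex Bayesian Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

On a dataset of size $n$, stochastic gradient Langevin dynamics (SGLD) spends order $n^2$ gradient evaluations to simulate one unit of Langevin time. Li et al. (2019) asked whether stochastic gradient Hamiltonian Monte Carlo (SGHMC) is provably better, even without variance reduction. We show that the answer depends on the friction. With the usual scalar friction, SGHMC needs order $n^2$ gradients already on a two-dimensional model. With friction along the sampled scores, $\tilde O(n^{3/2})$ gradients match the mean-squared error of one unit of Langevin time. This holds from a warm start for every smooth Bayesian model, with high probability over data drawn from the model. It requires no convexity, no functional inequality and no full gradient, and the dimension enters only through a logarithm. We also prove that the exponent $3/2$ is optimal among all methods that use a stochastic gradient oracle. For one-hidden-layer Bayesian neural networks of width $m$, the cost falls to $\tilde O(n+n^{3/2}/\sqrt m)$.

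## 1 Introduction

Langevin dynamics and Hamiltonian Monte Carlo (HMC) explore a posterior distribution by following the gradient of its log-density. On large datasets this gradient is estimated from a few random data points, which gives SGLD (Welling and Teh, 2011) and SGHMC (Chen et al., 2014). A single-datum estimate has variance of order $n^2$. SGLD therefore needs a step size of order $n^{-2}$ to keep this noise from overheating the chain.

Li et al. (2019) studied whether momentum helps when the log-likelihoods are smooth and Lipschitz but possibly nonconvex. They bounded the mean-squared error (MSE) of variance-reduced HMC and compared it with the bound for variance-reduced Langevin dynamics (Dubey et al., 2016). They left open whether SGHMC itself can be proved better than SGLD.

For arbitrary smooth Lipschitz losses, no improvement is possible. Take a standard Gaussian prior and losses $f_i(\theta)=\pm\theta$ with nearly balanced signs. Flipping one sign moves the posterior mean by $2$, and detecting the flip takes order $n^2$ stochastic gradients. Nonconvexity is a second obstacle. The usual proofs that momentum accelerates sampling need a good lower bound on the Hessian, and a sum of $n$ smooth losses can have negative curvature of order $n$.

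The losses in Bayesian inference are log-likelihoods, and this removes both obstacles. If the data come from the model, a posterior sample has the same joint law with the data as the true parameter. At the true parameter, the Hessian of a loss and the outer product of its score have the same mean, namely the Fisher information. Hence, on all but a negligible part of the posterior,
$$\sum_{i=1}^n\nabla^2 f_i(\theta)\ \succeq\ \frac12\sum_{i=1}^n\nabla f_i(\theta)\nabla f_i(\theta)^\top-\tilde O(\sqrt n)\,I .$$
So the negative curvature is only of order $\sqrt n$, and the large gradient noise lies in directions where the posterior is stiff. A sampler with momentum can damp those directions and leave the slow ones nearly free.

### 1.1 Our contribution

1. We propose HMC with score friction (SF-HMC), which uses at most one single-datum gradient and $O(d)$ arithmetic per iteration. For every bounded test function, $T$ iterations match the MSE of the exact Langevin diffusion run for time $\tilde\Omega(T/n^{3/2})$, up to a constant factor and an additive $\tilde O(n/T)$ (Theorem 1).
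2. We prove that SGLD and scalar-friction SGHMC need $\Omega(n^2)$ gradients on a model covered by Theorem 1, for every step size, friction and batch size (Theorem 3).
3. We prove that every stochastic gradient method needs $\Omega(n^{3/2})$ gradients on some well-specified model. On that model SF-HMC is optimal up to one logarithm (Theorem 4).
4. We obtain a sharper bound for wide Bayesian neural networks (Corollary 2).

Table 1 compares the resulting sampling cost with the closest bounds we know for non-log-concave targets. The earlier bounds hold for every dataset, whereas ours uses the statistical model.

| Method | Gradient evaluations | Full gradients |
|---|---|---|
| Chen et al. (2026a), stochastic gradients | $(n^2G^2+nL\sqrt d)\,C_P$ | no |
| Chen et al. (2026a), variance reduction | $n+L\,(n^{3/2}d^{1/2}+n^{5/3}d^{1/3})\,C_{LS}$ | yes |
| SF-HMC (Corollary 1) | $n+(n^{3/2}L+nG^2)\,C_P$ | no |
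| Lower bound at $C_P\asymp G\asymp1$ (Theorem 4) | $n^{3/2}L$ | no |

*Table 1. Cost from a warm start for $L$-smooth, $G$-Lipschitz losses, omitting logarithms. Here $C_P\le C_{LS}$ are the Poincaré and log-Sobolev constants of the posterior.*

### 1.2 Related work

Chen et al. (2015) developed the MSE analysis of stochastic gradient samplers. The bounds of Cheng et al. (2018) favor SGHMC when the noise is small and become comparable to those for SGLD when it is large. Nagapetyan et al. (2017) examined the cost of SGLD as $n$ grows. Variance-reduced samplers were analyzed by Chatterji et al. (2018), Zou et al. (2018), Lee et al. (2021) and Chen et al. (2026a).

Adapting the dynamics to the noise covariance is an established idea. Ahn et al. (2012) use the Fisher information for nearly Gaussian posteriors. Chen et al. (2014) allow a friction matrix, and Shang et al. (2015) add friction proportional to an estimated covariance. Our momentum update is the Gaussian velocity jump of Monmarché et al. (2023), with an added constant rate. It belongs to the family of the bouncy particle sampler (Bouchard-Côté et al., 2018), and we treat the prior as the Boomerang sampler does (Bierkens et al., 2020). The contribution here is the rate and its optimality.

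Cao et al. (2023) proved that kinetic Langevin dynamics relaxes in time $O(\sqrt{C_P}+C_P\sqrt K)$ if the Hessian is at least $-KI$ everywhere. Lu and Wang (2022) extended this to velocity-jump processes. Chen et al. (2026b) gave an accelerated full-gradient algorithm for strongly log-concave targets. From this line of work we take the test function $p\cdot\nabla\psi$ and the use of Bochner's formula. Our variance estimate follows the time-reversal and $H^{-1}$ methods of Lyons and Zheng (1988) and Sethuraman et al. (2000). The exchange of a posterior sample with the true parameter is known as the Nishimori identity (Zdeborová and Krzakala, 2016).

## 2 Preliminary

The parameter $\theta\in\mathbb R^d$ has prior $\mathrm N(0,I_d)$. Given data $X=\{x_i\}_{i=1}^n$, write
$$f_i(\theta)=-\log \mathrm{Pr}_i(x_i\mid\theta),\qquad g_i=\nabla f_i,\qquad f(\theta)=\tfrac12\|\theta\|^2+\sum_{i=1}^nf_i(\theta).$$
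The posterior is $\pi\propto e^{-f}$. The likelihood may depend on $i$, for example through a covariate. We assume throughout that each $f_i$ is twice continuously differentiable.

We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|Y\|_q=(\mathbb E\|Y\|^q)^{1/q}$. The norm $\|\cdot\|_\pi$ is that of $L^2(\pi)$, with the Frobenius norm for matrices. The symbols $\lesssim$ and $\asymp$ hide only universal constants.

For a test function $\phi$, let $\bar\phi=\mathbb E_\pi\phi$ and let $\hat\phi$ be the average of $\phi$ over the iterates. SGHMC with step size $h$, friction $D$ and batch size $b$ is
$$p_{k+1}=(1-Dh)p_k-h\tilde\nabla_k+\sqrt{2Dh}\,\xi_k,\qquad\theta_{k+1}=\theta_k+hp_{k+1}.\tag{1}$$
Here $\xi_k\sim\mathrm N(0,I_d)$ and $\tilde\nabla_k=\theta_k+\frac nb\sum_{i\in I_k}g_i(\theta_k)$, where $I_k$ consists of $b$ independent uniform indices. The case $Dh=1$ is SGLD.

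Our benchmark is the exact Langevin diffusion $\mathrm d\vartheta_r=-\nabla f(\vartheta_r)\,\mathrm dr+\sqrt2\,\mathrm dW_r$ with $\vartheta_0\sim\pi$. Its generator is $\mathcal L_0=\Delta-\nabla f\cdot\nabla$, and its MSE at time $t$ is
$$\mathsf R_\phi(t)=\mathbb E\Big(\frac1t\int_0^t\phi(\vartheta_r)\,\mathrm dr-\bar\phi\Big)^2 .$$
If $\pi$ has Poincaré constant $C_P$, then $\mathsf R_\phi(t)\le2C_P\mathrm{Var}_\pi(\phi)/t$.

**Assumption 1.** The true parameter $\theta^*$ is drawn from the prior. Given $\theta^*$, the data are independent with $x_i\sim\mathrm{Pr}_i(\cdot\mid\theta^*)$, and the information identity holds:
$$\mathcal I_i:=\mathbb E\big[g_i(\theta^*)g_i(\theta^*)^\top\mid\theta^*\big]=\mathbb E\big[\nabla^2f_i(\theta^*)\mid\theta^*\big].$$

**Assumption 2.** For a moment order $q$, numbers $G>0$ and $L\ge0$, and all $i$,
$$\|g_i(\theta^*)\|_q\le G,\qquad\|\nabla^2f_i(\theta^*)-\mathcal I_i\|_q\le L.$$

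We will take $q$ logarithmic. Suppose, as in Li et al. (2019), that every loss is $L$-smooth and $G$-Lipschitz. Then the information identity follows by differentiating $\int\mathrm{Pr}_i(x\mid\theta)\,\mathrm dx=1$ twice, and Assumption 2 holds for every $q$ with $2L$ in place of $L$. We make no regularity assumption on solutions of a Poisson equation.

## 3 Score Friction for Hamiltonian Monte Carlo

In this section we give the algorithm and its guarantee, followed by the two results that imply it. All proofs are in Appendix A.

### 3.1 SF-HMC

> **Algorithm 1: SF-HMC**
>
> 1. Parameters: $T$, $D>0$, $B\ge1$. Set $h=1/((nB+1)D)$.
> 2. Given $\theta_0$, draw $p\sim\mathrm N(0,I_d)$.
> 3. **For** $k=0,\dots,T-1$, perform Lines 4–8.
> 4. Draw $\zeta$ exponential with mean $h$. Set $(\theta_{k+1},p)\leftarrow(\theta_k\cos\zeta+p\sin\zeta,\ p\cos\zeta-\theta_k\sin\zeta)$.
> 5. With probability $1/(nB+1)$, redraw $p\sim\mathrm N(0,I_d)$ and skip Lines 6–8.
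> 6. Compute $g=g_i(\theta_{k+1})$ for a uniform index $i$. Set $\nu=\max\{D,2\|g\|\}$ and $v=g/\nu$.
> 7. Draw $\xi\sim\mathrm N(0,1)$ and set $S=v\cdot p+\sqrt{1-\|v\|^2}\,\xi$.
> 8. With probability $\min\{1,(D+\nu S_+)/(BD)\}$, set $p\leftarrow p-2Sv$.
> 9. **Return** $\theta_1,\dots,\theta_T$.

To interpret Line 8, expand it for small $\|g_i\|/D$. Datum $i$ then gives the momentum a drift $-g_i-\frac cDg_ig_i^\top p$ and a noise covariance $\frac{2c}Dg_ig_i^\top$ per unit time, where $c=2+2\sqrt{2/\pi}$. Thus SF-HMC behaves like SGHMC with friction matrix $DI+\frac cD\sum_ig_ig_i^\top$, although it never forms this matrix. The proofs do not use this expansion.

With a sufficiently large universal constant $C_1$, we choose
$$D^2=C_1\big(L\sqrt{nq}+G^2q\big),\qquad B=5\sqrt q,\tag{2}$$
and we define
$$\Lambda=(nB+1)D^2\asymp qLn^{3/2}+q^{3/2}G^2n .$$
The main theorem says that $\Lambda$ iterations are worth one unit of Langevin time.

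**Theorem 1.** *Let $\delta\in(0,1)$, and let Assumptions 1 and 2 hold with $q\ge4+\log(ndT^2/\delta)$. With probability at least $1-\delta$ over the data, SF-HMC with parameters (2) and $\theta_0\sim\pi$ satisfies, for all measurable $\phi$ with $|\phi|\le1$,*
$$\mathbb E(\hat\phi-\bar\phi)^2\lesssim\mathsf R_\phi\Big(\frac T\Lambda\Big)+\frac{n\sqrt q}T .$$
*In particular, if $\pi$ has Poincaré constant $C_P$, then*
$$\mathbb E(\hat\phi-\bar\phi)^2\lesssim\frac{(qLn^{3/2}+q^{3/2}G^2n)\,C_P+n\sqrt q}{T}.\tag{3}$$
*If the law of $\theta_0$ is at most $M\pi$, the same bounds hold with an extra factor $M$.*

For comparison, the SGHMC bound of Li et al. (2019, Corollary 2) with $b=1$ is $n^2G^2/T+1/(Th)+h^2$, with constants that depend on a Poisson equation. Theorem 1 compares one test function at a time. It therefore remains useful for a multimodal posterior, provided that Langevin dynamics estimates the function of interest well.

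The analysis also gives samples of high accuracy.

**Corollary 1.** *Fix $\tau>0$, $M\ge1$ and $\delta,\eta\in(0,1)$. Let Assumptions 1 and 2 hold with*
$$q\ge C\log\frac{2ndM(1+(L+G^2)\tau)}{\delta\eta}$$
*for a large universal constant $C$. With probability at least $1-\delta$ over the data, the following holds. If $C_P\le\tau$ and the initial law is at most $M\pi$, then a restarted version of SF-HMC returns a point within total variation distance $\eta$ of $\pi$. Its expected number of gradient evaluations is $O\big((\Lambda\tau+n\sqrt q)\log(2M/\eta)\big)$.*

### 3.2 Curvature of the Posterior

Fix a dataset and parameters $D,B$. Let $\nu_i=\max\{D,2\|g_i\|\}$, and define
$$\kappa(\theta)=\lambda_{\max}\Big(\sum_{i=1}^n\big(\tfrac12g_ig_i^\top-\nabla^2f_i\big)(\theta)\Big).$$
With $\theta\sim\pi$ and an independent $Z\sim\mathrm N(0,1)$, put
$$\varepsilon=\mathbb E\Big(\frac{\kappa}{D^2}-1\Big)_+^2+\frac1n\sum_{i=1}^n\mathbb E\Big(\frac{D+\nu_iZ_+}{BD}-1\Big)_+ .\tag{4}$$
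The first term measures how far the Hessian fails to dominate the gradient noise. The second measures the truncation in Line 8. The next theorem makes no statistical assumption, so it also applies to a misspecified model whenever $\varepsilon$ is small.

**Theorem 2.** *Suppose that $g_i\in L^2(\pi)$ for all $i$. For any $D>0$, $B\ge1$ and $|\phi|\le1$, SF-HMC with $\theta_0\sim\pi$ satisfies*
$$\mathbb E(\hat\phi-\bar\phi)^2\lesssim\mathsf R_\phi\Big(\frac T{(nB+1)D^2}\Big)+\frac{nB}T+T\varepsilon .$$

**Lemma 1.** *Let Assumptions 1 and 2 hold with $q\ge4+\log(nd)$, and choose $D,B$ by (2). Then $g_i\in L^2(\pi)$ almost surely, and the expectation of $\varepsilon$ over the data is at most $5e^{-q}$.*

## 4 Lower Bounds

### 4.1 SGLD and SGHMC with Scalar Friction

Consider the model $x_i\sim\mathrm N(\theta^{(1)},1)$ with $\theta=(\theta^{(1)},\theta^{(2)})\in\mathbb R^2$, in which the data identify only the first coordinate. It has $C_P=1$, $L=0$ and $G=\sqrt q$. By (3), SF-HMC has MSE $\tilde O(n/T)$. On this model the recursion (1) is linear, and it is stable exactly when $(n+1)h^2<4-2Dh$.

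**Theorem 3.** *There is a universal $c>0$ such that the following holds for this model, with probability tending to one over the data as $n\to\infty$. Take any $b$ and any stable $h,D>0$ with $Dh\le1$. Start (1) from its stationary law, and let it use $T\le cn^2$ gradient evaluations. Then some $\phi$ with $|\phi|\le1$ has $\mathbb E(\hat\phi-\bar\phi)^2\ge c$.*

The reason is that a scalar friction strong enough to absorb the noise in the first coordinate also freezes the second.

### 4.2 All Stochastic Gradient Methods

A *stochastic gradient method* adaptively chooses points $\theta$ and receives $g_i(\theta)$ for a fresh uniform index $i$, which it is not told. It may know the model and perform unlimited computation. This class contains SGLD, SGHMC, stochastic thermostats, Fisher scoring and SF-HMC. It does not contain SVRG or SAGA, which reuse indices.

**Theorem 4.** *There is a universal $c>0$ such that, whenever $1\le L\le c\sqrt n$, there exist a one-dimensional model, a test function $|\phi|\le1$ and a set $\mathcal G$ of datasets with the following properties.*

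1. *Assumptions 1 and 2 hold for every $q$, with this $L$ and $G=1$.*
2. *For $X\in\mathcal G$, we have $C_P\le e^2$, and the prior is at most $e^2\pi$.*
3. *Every estimate $\hat\phi$ computed by a stochastic gradient method with $T\le cn^2$ queries satisfies*
$$\Pr\Big(X\in\mathcal G,\ \ (\hat\phi-\bar\phi)^2\ge c\min\Big\{1,\frac{Ln^{3/2}}T\Big\}\Big)\ge\frac17 .$$

By property 2, the prior is a warm start on $\mathcal G$. Thus (3) matches this bound up to a factor $\log n$, jointly in $n$, $L$ and $T$.

## 5 Bayesian Neural Networks

Consider regression with inputs $\|z_i\|\le1$ and responses $x_i\sim\mathrm N(H_i(\theta),1)$, where
$$H_i(\theta)=\frac1{\sqrt m}\sum_{j=1}^ma_j\tanh(w_j\cdot z_i),\qquad\theta=(a_j,w_j)_{j\le m}.$$
Assumption 2 involves only the random part of the Hessian, which here is the residual times $\nabla^2H_i$. The matrix $\nabla^2H_i$ is small at a prior draw when the network is wide, as observed by Liu et al. (2020).

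**Corollary 2.** *For data drawn from this model, the conclusions of Theorem 1 and Corollary 1 hold with*
$$\Lambda\lesssim q^{7/2}n+q^2\,\frac{n^{3/2}}{\sqrt m}.$$

When $m\ge n$, one unit of Langevin time therefore costs only polylogarithmically many passes over the data.

## 6 Conclusion

Momentum with score friction lowers the cost of stochastic gradient sampling from $n^2$ to $\tilde O(n^{3/2})$ for smooth, well-specified Bayesian models, with no convexity assumption. The exponent is optimal for the stochastic gradient oracle, and scalar friction does not attain it.

Our guarantees require a warm start and two derivatives, so they do not cover ReLU networks. We have not evaluated the algorithm experimentally. It also remains open whether methods that reuse indices, such as those of Li et al. (2019), can go below $n^{3/2}$ for all well-specified models.

## Appendix A: Missing Proofs

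### A.1 Proof of Theorem 2

We first study the algorithm without the truncation in Line 8. Let
$$v_i=g_i/\nu_i,\qquad S_i=v_i\cdot p+\sqrt{1-\|v_i\|^2}\,\xi ,$$
so that $\|v_i\|\le\frac12$. The *ideal process* $(\theta(r),p(r))$ follows $\dot\theta=p$, $\dot p=-\theta$ between events of two kinds.

- At rate $D$, the momentum is redrawn from $\mathrm N(0,I_d)$.
- For each $i$, the momentum jumps to $p-2S_iv_i$ with intensity $(D+\nu_i(S_i)_+)\,\mathrm N(\mathrm d\xi)$, where $\mathrm N$ is the standard Gaussian law.

Let $\mu=\pi\otimes\mathrm N(0,I_d)$. Under $\mu\otimes\mathrm N$, each $S_i$ is standard Gaussian and independent of $\theta$.

**Lemma 2.** *Started from $\mu$, the ideal process is non-explosive and stationary. For every $s$, the reversed path $(\theta(s-r),-p(s-r))_{r\le s}$ has the same law as the original, apart from its values at jump times. The same holds if all the constant rates $D$ are removed.*

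*Proof.* Give every event a standard Gaussian mark. A refreshment swaps $p$ with its $d$-dimensional mark. An event of type $i$ reflects $(p,\xi)$ in the hyperplane orthogonal to the unit vector $(v_i,\sqrt{1-\|v_i\|^2})$, which changes the sign of $S_i$.

Let $U=\sum_if_i$, and let $\lambda(\theta,p)$ be the total event rate. By the symmetry of $\xi$,
$$\lambda(\theta,p)-\lambda(\theta,-p)=\sum_i\nu_i\,\mathbb E_\xi S_i=p\cdot\nabla U(\theta).\tag{5}$$
A history on $[0,s]$ with finitely many events consists of the initial state and the times, types and marks $\xi_k$ of the events. Up to normalizing constants, its density is
$$\exp\Big(-U(\theta(0))-\frac E2-\int_0^s\lambda(\theta(r),p(r))\,\mathrm dr\Big)\prod_k\lambda_k ,$$
where $E=\|\theta(0)\|^2+\|p(0)\|^2+\sum_k\|\xi_k\|^2$, and $\lambda_k$ equals $D$ or $D+\nu_i(S_i)_+$.

Reverse the history: start at $(\theta(s),-p(s))$, reverse the times, and use the negatives of the outgoing marks. For fixed times and types, this map is a composition of rotations and of orthogonal maps at fixed $\theta$. It therefore preserves $E$ and Lebesgue measure. It preserves each $\lambda_k$, because $S_i$ changes sign twice. By (5),
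$$U(\theta(0))+\int_0^s\lambda(\theta,p)\,\mathrm dr=U(\theta(s))+\int_0^s\lambda(\theta,-p)\,\mathrm dr .$$
So the two histories have the same density.

It follows that the law at time $s$, restricted to non-explosion, is at most $\mu$. The expected number of events by time $s$ is then at most $s\,\mathbb E_\mu\lambda<\infty$. Hence there is no explosion, and both claims follow. The argument is unchanged without the constant rates. ∎

**Lemma 3.** *For $\psi\in C_c^\infty(\mathbb R^d)$, let $u=\nabla\psi$ and $\mathcal H=\|\nabla^2\psi\|_\pi^2+\frac12\sum_i\|u\cdot g_i\|_\pi^2$. Then*
$$\mathcal H\le3\|\mathcal L_0\psi\|_\pi^2+2D^2\|u\|_\pi^2+5D^4\varepsilon\|\psi\|_\infty^2 .$$

*Proof.* The integrated Bochner formula (Bakry et al., 2014) states that
$$\|\mathcal L_0\psi\|_\pi^2=\|\nabla^2\psi\|_\pi^2+\mathbb E_\pi[u^\top\nabla^2f\,u].$$
The definition of $\kappa$ and the Cauchy–Schwarz inequality give
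$$\mathcal H\le\|\mathcal L_0\psi\|_\pi^2+\mathbb E_\pi[\kappa\|u\|^2]\le\|\mathcal L_0\psi\|_\pi^2+D^2\|u\|_\pi^2+D^2\sqrt\varepsilon\,(\mathbb E_\pi\|u\|^4)^{1/2}.$$
Integration by parts gives
$$\mathbb E_\pi\|u\|^4=-\mathbb E_\pi\big[\psi\,(\|u\|^2\mathcal L_0\psi+2u^\top\nabla^2\psi\,u)\big],$$
and hence $(\mathbb E_\pi\|u\|^4)^{1/2}\le\|\psi\|_\infty(\|\mathcal L_0\psi\|_\pi+2\sqrt{\mathcal H})$.

Put $w=D^2\sqrt\varepsilon\|\psi\|_\infty$. The claim follows from $2w\sqrt{\mathcal H}\le\frac12\mathcal H+2w^2$ and $w\|\mathcal L_0\psi\|_\pi\le\frac12(w^2+\|\mathcal L_0\psi\|_\pi^2)$. ∎

**Lemma 4.** *In the notation of Lemma 3, the stationary ideal process satisfies*
$$\mathbb E\Big(\int_0^s\mathcal L_0\psi(\theta(r))\,\mathrm dr\Big)^2\lesssim(1+Ds)\|u\|_\pi^2+\frac sD\,\mathcal H .$$

*Proof.* Let $P_r$ be the semigroup of the ideal process on $L^2(\mu)$, and let $\mathcal L$ be its generator. For $F=p\cdot u(\theta)$,
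$$\mathcal LF=p^\top\nabla^2\psi\,p-\theta\cdot u-DF-2\sum_i(u\cdot v_i)\,\mathbb E_\xi\big[DS_i+\nu_i(S_i)_+^2\big].$$
The terms $F$ and $\mathbb E_\xi S_i$ are odd in $p$. The even part of $2\,\mathbb E_\xi(S_i)_+^2$ is $\mathbb E_\xi S_i^2=1+(v_i\cdot p)^2-\|v_i\|^2$. Therefore
$$(\mathcal LF)_{\rm even}=\mathcal L_0\psi+Q,\qquad Q=\sum_{i=0}^nQ_i,\tag{6}$$
where
$$Q_0=p^\top\nabla^2\psi\,p-\Delta\psi,\qquad Q_i=-(u\cdot g_i)\big((v_i\cdot p)^2-\|v_i\|^2\big)\quad(i\ge1).$$
We bound the time integrals of $(\mathcal LF)_{\rm even}$ and $Q$ separately.

*The even part.* The process $F(s)-F(0)-\int_0^s\mathcal LF\,\mathrm dr$ is a compensated sum of jumps. By stationarity, its second moment is
$$s\Big(2D\|u\|_\pi^2+4\sum_i\mathbb E\big[(D+\nu_i(S_i)_+)S_i^2(u\cdot v_i)^2\big]\Big)\le s\Big(2D\|u\|_\pi^2+\frac8D\sum_i\|u\cdot g_i\|_\pi^2\Big).$$
Here we used $\mathbb E(S_i)_+^3\le1$ and $\nu_i\ge D$. Also $\mathbb E_\mu F^2=\|u\|_\pi^2$. By Lemma 2, the time integrals of $\mathcal LF(\theta,p)$ and $\mathcal LF(\theta,-p)$ have the same law. Thus
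$$\mathbb E\Big(\int_0^s(\mathcal LF)_{\rm even}\,\mathrm dr\Big)^2\le\mathbb E\Big(\int_0^s\mathcal LF\,\mathrm dr\Big)^2\lesssim(1+Ds)\|u\|_\pi^2+\frac sD\mathcal H.\tag{7}$$

*The term $Q$.* Let $O_0$ average a function over $p$, and for $i\ge1$ let $O_iK(\theta,p)=\mathbb E_\xi K(\theta,p-2S_iv_i)$. These are self-adjoint contractions on $L^2(\mu)$. We have
$$\mathcal L=\mathcal L'-D\sum_{i=0}^n(I-O_i),$$
where $\mathcal L'$ generates the process without the constant rates. By Lemma 2, $\mathcal L'$ generates a contraction semigroup on $L^2(\mu)$. The perturbation is bounded, so the two generators have the same domain, and on that domain
$$-\langle K,\mathcal LK\rangle\ge\mathcal D(K):=D\sum_{i=0}^n\langle K,(I-O_i)K\rangle.\tag{8}$$

Next we write $Q_i=(I-O_i)\tilde Q_i$. For $i=0$, take $\tilde Q_0=Q_0$, which gives $\langle\tilde Q_0,Q_0\rangle=2\|\nabla^2\psi\|_\pi^2$. For $i\ge1$, put $\rho=\|v_i\|$. A jump sends $v_i\cdot p$ to
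$$(1-2\rho^2)\,v_i\cdot p-2\rho^2\sqrt{1-\rho^2}\,\xi ,$$
so $O_iQ_i=(1-2\rho^2)^2Q_i$. Take $\tilde Q_i=Q_i/(4\rho^2(1-\rho^2))$, with value zero where $\rho=0$. Then
$$\langle\tilde Q_i,Q_i\rangle=\mathbb E_\pi\Big[(u\cdot g_i)^2\frac{\rho^2}{2(1-\rho^2)}\Big]\le\|u\cdot g_i\|_\pi^2 .$$
The Cauchy–Schwarz inequality for the nonnegative operators $I-O_i$ now yields
$$\langle K,Q\rangle^2\le\frac{2\mathcal H}D\,\mathcal D(K)\qquad\text{for all }K\in L^2(\mu).\tag{9}$$

Let $K_r=\int_0^rP_{r'}Q\,\mathrm dr'$. It lies in the domain of $\mathcal L$ and satisfies $\partial_rK_r=\mathcal LK_r+Q$. Put
$$Y=\int_0^s\langle K_r,Q\rangle\,\mathrm dr=\frac12\,\mathbb E\Big(\int_0^sQ\,\mathrm dr\Big)^2 .$$
By (8), $0\le\frac12\langle K_s,K_s\rangle\le Y-\int_0^s\mathcal D(K_r)\,\mathrm dr$. Together with (9), this gives
$$Y^2\le\frac{2s\mathcal H}D\int_0^s\mathcal D(K_r)\,\mathrm dr\le\frac{2s\mathcal H}D\,Y .$$
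Hence $Y\le2s\mathcal H/D$. Combining this with (6) and (7) proves the lemma. ∎

**Lemma 5.** *Let $\phi$ be bounded with $\bar\phi=0$. For $t>0$ and $s=Dt$, the stationary ideal process satisfies*
$$\mathbb E\Big(\frac1s\int_0^s\phi(\theta(r))\,\mathrm dr\Big)^2\lesssim\mathsf R_\phi(t)+\frac{\|\phi\|_\pi^2}{D^2t}+D^2t\,\varepsilon\|\phi\|_\infty^2 .$$

*Proof.* For $\psi\in C_c^\infty$, Lemmas 3 and 4 give
$$\mathbb E\Big(\frac1s\int_0^s\mathcal L_0\psi\,\mathrm dr\Big)^2\lesssim\Big(1+\frac1{D^2t}\Big)\frac{\|\nabla\psi\|_\pi^2}t+\frac{\|\mathcal L_0\psi\|_\pi^2}{D^2t}+\frac{D^2\varepsilon\|\psi\|_\infty^2}t.\tag{10}$$

We extend (10) to every bounded $\psi$ in the domain of $\mathcal L_0$. Such a function has $\nabla\psi\in L^2(\pi)$. Its Laplacian $\mathcal L_0\psi+\nabla f\cdot\nabla\psi$ is locally square integrable, so $\psi\in H^2_{\rm loc}$. Let $\chi_R=\chi(\cdot/R)$, where $0\le\chi\le1$ is a smooth compactly supported function equal to one near the origin. Since $g_i\in L^2(\pi)$, we have $\mathcal L_0\chi_R\to0$ in $L^2(\pi)$. Consequently
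$$\mathcal L_0(\chi_R\psi)=\chi_R\mathcal L_0\psi+2\nabla\chi_R\cdot\nabla\psi+\psi\mathcal L_0\chi_R\to\mathcal L_0\psi$$
and $\nabla(\chi_R\psi)\to\nabla\psi$ in $L^2(\pi)$. Mollifications of $\chi_R\psi$ converge to it in $H^2$. Neither operation increases the supremum norm, which proves the extension.

Now take $\psi=t(I-t\mathcal L_0)^{-1}\phi$. Then $\phi=\psi/t-\mathcal L_0\psi$, $\|\psi\|_\infty\le t\|\phi\|_\infty$ and $\|\mathcal L_0\psi\|_\pi\le\|\phi\|_\pi$. If $\sigma$ is the spectral measure of $-\mathcal L_0$ at $\phi$, then
$$\frac{\|\psi\|_\pi^2}{t^2}+\frac{\|\nabla\psi\|_\pi^2}t=\int\frac{\sigma(\mathrm dy)}{1+ty}\le\int\!\!\int_0^12(1-r)e^{-tyr}\,\mathrm dr\,\sigma(\mathrm dy)=\mathsf R_\phi(t)\le\|\phi\|_\pi^2 .$$
The first inequality holds because the law with density $2(1-r)$ on $[0,1]$ is stochastically smaller than the standard exponential law. The time average of $\psi/t$ has second moment at most $\|\psi\|_\pi^2/t^2$. Applying (10) to the remaining term proves the lemma. ∎

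*Proof of Theorem 2.* Subtract $\bar\phi$, so that $\bar\phi=0$, $\|\phi\|_\pi\le1$ and $\|\phi\|_\infty\le2$. Construct the events of type $i$ from a Poisson measure with intensity $\mathrm dr\,\mathrm N(\mathrm d\xi)\,\mathrm dy$ on $y>0$, accepting a point when $y\le D+\nu_i(S_i)_+$.

The points with $y\le BD$, together with the refreshments, occur at times $r_1<r_2<\cdots$ that form a Poisson process of rate $1/h$. Algorithm 1 is the process that uses only these points. Thus $\theta_k=\theta(r_k)$ until the ideal process accepts a point with $y>BD$. By stationarity and (4), such points occur at mean rate at most $nBD\varepsilon\le\varepsilon/h$.

Let $s=Th$. Chebyshev's inequality gives $\Pr(r_T>2s)\le1/T$. So the two processes agree for all $T$ iterations, except with probability at most $2T\varepsilon+1/T$.

The path $\theta(r)$ is continuous and adapted. Hence
$$\sum_{r_k\le s}\phi(\theta(r_k))-\frac1h\int_0^s\phi(\theta(r))\,\mathrm dr$$
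is a martingale in $s$, with second moment at most $T$. The number of terms in the sum is Poisson with mean $T$. Replacing the sum by $\sum_{k\le T}\phi(\theta(r_k))$ therefore changes it by at most $2\sqrt T$ in $L^2$. We obtain
$$\mathbb E\hat\phi^2\lesssim\mathbb E\Big(\frac1s\int_0^s\phi\,\mathrm dr\Big)^2+\frac1T+T\varepsilon .$$
Apply Lemma 5 with $t=s/D$, for which $D^2t=T/(nB+1)$. ∎

### A.2 Proof of Lemma 1

We use two results of Tropp (2012) on symmetric $d\times d$ matrices.

- **(a)** For fixed $A_i$ and independent uniform signs $\epsilon_i$,
$$\Pr\Big(\Big\|\sum_i\epsilon_iA_i\Big\|\ge r\Big)\le2d\exp\Big(-\frac{r^2}{2\|\sum_iA_i^2\|}\Big).$$
- **(b)** For independent bounded random $A_i$, Lieb's concavity theorem gives
$$\mathbb E\,\mathrm{tr}\exp\Big(\sum_i\big(A_i-\log\mathbb Ee^{A_i}\big)\Big)\le d .$$

If $\theta$ is drawn from the posterior, then $(X,\theta)$ has the same law as $(X,\theta^*)$. To average (4) over the data, we may therefore evaluate everything at $\theta^*$. In particular $\mathbb E_X\|g_i\|_\pi^2\le G^2$, which proves the first claim.

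Let $\bar G=e^3G$ and $A_i=\bar G^{-2}g_ig_i^\top\mathbf 1\{\|g_i\|\le\bar G\}$. Then $\kappa\le\kappa_1+\kappa_2+\kappa_3$, where
$$\kappa_1=\Big\|\sum_i(\nabla^2f_i-\mathcal I_i)\Big\|,\qquad\kappa_2=\frac12\Big[\lambda_{\max}\sum_i(\bar G^2A_i-2\mathcal I_i)\Big]_+,\qquad\kappa_3=\sum_i\|g_i\|^2\mathbf 1\{\|g_i\|>\bar G\}.$$

Given $\theta^*$, the summands in $\kappa_1$ are independent and centered. Symmetrization, (a), the inequality $q\ge\log(2d)$ and Minkowski's inequality give
$$\|\kappa_1\|_q\lesssim\sqrt q\,\Big\|\Big(\sum_i\|\nabla^2f_i-\mathcal I_i\|^2\Big)^{1/2}\Big\|_q\le L\sqrt{nq}.$$

Since $0\preceq A_i\preceq I$, we have $e^{A_i}\preceq I+2A_i$. Hence $\log\mathbb E[e^{A_i}\mid\theta^*]\preceq2\mathcal I_i/\bar G^2$. By (b) and Markov's inequality, $\Pr(2\kappa_2\ge r\bar G^2)\le de^{-r}$ for $r>0$. Thus $\|\kappa_2\|_q\lesssim G^2q$.

Finally, $q\ge4$ implies $\mathbb E[(\|g_i\|/\bar G)^4\mathbf 1\{\|g_i\|>\bar G\}]\le e^{-3q}$. Since $q\ge\log n$,
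$$\|\kappa_3\|_2\le n\bar G^2e^{-3q/2}\le\bar G^2e^{-q/2}.$$

Choose $C_1$ so large that $D^2\ge e\|\kappa_1+\kappa_2\|_q$ and $D\ge\bar G$. For $y\ge0$, both $(y-1)_+$ and $(y-1)_+^2$ are at most $y^q$. It follows that $\|(\kappa/D^2-1)_+\|_2\le2e^{-q/2}$, so the first term of (4) has mean at most $4e^{-q}$.

For the second term, $\|Z\|_q\le\sqrt q$ gives
$$\Big\|\frac{D+\nu_iZ_+}{BD}\Big\|_q\le\frac{1+(1+2G/D)\sqrt q}{5\sqrt q}\le\frac1e .$$
Its mean is therefore at most $e^{-q}$. ∎

### A.3 Proofs of Theorem 1 and Corollary 1

By Lemma 1 and Markov's inequality, $\varepsilon\le5e^{-q}/\delta$ with probability at least $1-\delta$.

Under the hypothesis of Theorem 1, this gives $\varepsilon\le T^{-2}$, and Theorem 2 yields the stated bound. If the initial law is at most $M\pi$, then the law of the whole run is at most $M$ times its law when started from $\pi$. This proves Theorem 1.

For Corollary 1, let $t=C_2(\tau+D^{-2})$ with $C_2$ a large universal constant. Let $\bar P$ be the kernel on $\theta$ that draws a fresh momentum and runs the ideal process for a uniform time in $[0,Dt]$. It preserves $\pi$. For bounded centered $\phi$, Jensen's inequality and Lemma 5 give
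$$\|\bar P\phi\|_\pi^2\le\tfrac12\|\phi\|_\pi^2+O(D^2t\,\varepsilon)\|\phi\|_\infty^2 .$$
The kernel $\bar P$ does not increase the supremum norm. For $\phi=\mathbf 1_A-\pi(A)$, iteration therefore gives $\|\bar P^k\phi\|_\pi^2\le2^{-k}+O(D^2t\varepsilon)$. From an initial law at most $M\pi$, the error in the probability of $A$ after $k$ steps is at most $\sqrt M\|\bar P^k\phi\|_\pi$.

Take $k=\lceil\log_2(16M/\eta^2)\rceil$. Implement each step by Algorithm 1, stopping the motion when the chosen time has elapsed. The expected number of gradient evaluations is at most
$$N=kDt/h=kC_2(\Lambda\tau+nB+1).$$
The coupling in Section A.1 fails with probability at most $MN\varepsilon$. The total variation error is thus at most $\eta/4+O(\sqrt{MN\varepsilon})+MN\varepsilon$. Since $N\lesssim k(qn)^{3/2}(1+(L+G^2)\tau)$ and $\varepsilon\le5e^{-q}/\delta$, the hypothesis on $q$ makes this at most $\eta$. ∎

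### A.4 Proof of Theorem 3

With probability tending to one, the data have empirical variance $\hat s^2\ge\frac12$ and empirical fourth central moment at most $4$. Fix such data.

The two coordinates evolve separately. Let $y_k$ be either coordinate minus its posterior mean. By (1),
$$y_{k+1}=(2-Dh-ah^2)y_k-(1-Dh)y_{k-1}+e_k ,$$
where the $e_k$ are independent and centered with variance $2Dh^3+h^4\sigma^2$. The first coordinate has $(a,\sigma^2)=(n+1,n^2\hat s^2/b)$, and the second has $(a,\sigma^2)=(1,0)$. The Yule–Walker equations give the stationary moments
$$V:=\mathbb Ey^2=\frac1a\Big(1+\frac{h\sigma^2}{2D}\Big)\frac{4-2Dh}{4-2Dh-ah^2},\qquad\mathbb Ep^2=\frac{2aV}{2-Dh}.\tag{11}$$
Put $t=Th/(bD)$, and let $c_1$ be a small universal constant.

*Case $t\le c_1$.* Consider the second coordinate. Stability and (11) give $1\le V\le2$ and $\mathbb Ep^2\le4$. Summing (1) gives
$$D(y_k-y_0)=p_1-p_{k+1}-h\sum_{j=1}^ky_j+\sqrt{2Dh}\sum_{j=1}^k\xi_j .$$
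For $k\le T/b$, this implies $\|y_k-y_0\|_2\le4/D+\sqrt2\,t+\sqrt{2t}$. We also have $\|y_k-y_0\|_2\le2kh$, and $\min\{2kh,4/D\}\le\sqrt{8t}$. Therefore $\|y_k-y_0\|_2\lesssim\sqrt{c_1}$.

Take $\phi=\sin\theta^{(2)}$. Then $\bar\phi=0$, and $\hat\phi$ is within $O(\sqrt{c_1})$ of $\sin y_0$ in $L^2$. Since $\mathbb E\sin^2y_0=(1-e^{-2V})/2\ge0.4$, the MSE is at least a constant.

*Case $t>c_1$.* Consider the first coordinate. By (11),
$$aV\ge\frac{tn^2\hat s^2}{2T}\ge\frac{c_1}{4c}.$$
The stationary variable $y$ is a linear combination of independent centered variables with kurtosis at most $16$. Hence $\mathbb Ey^4\le16V^2$, and the Paley–Zygmund inequality gives $\Pr(y^2\ge V/4)\ge9/256$.

The posterior variance is $1/a$, so the same event has posterior probability at most $4/(aV)\le16c/c_1$. For $c$ small, its indicator has bias at least $1/50$. ∎

### A.5 Proof of Theorem 4

**The model.** Let $J=\lceil\sqrt L\,n^{1/4}\rceil$ and $a=c_0/\sqrt n$, where $c_0$ is a small universal constant. Fix a smooth nondecreasing $\chi$ equal to $-1$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For $1\le j\le J$, define
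$$A_j(\theta)=\chi(J\theta-j+1),\qquad\tilde A_j=\prod_{l\ne j}A_l .$$
On cell $l$, the interval $[(l-1)/J,l/J]$, every $A_j$ with $j\ne l$ is constant and equal to $\pm1$. Thus $\tilde A_l$ is constant on that cell, while $\tilde A_j=s_{jl}A_l$ for $j\ne l$, with fixed signs $s_{jl}$.

Divide the indices into $J$ groups with sizes $m_j\ge\lfloor n/J\rfloor$. A datum in group $j$ is a pair $x_i=(\sigma_i,\omega_i)\in\{\pm1\}^2$, with
$$\mathrm{Pr}_i(x_i\mid\theta)=\frac{e^{a\sigma_iA_j(\theta)}}{2\cosh(aA_j(\theta))}\cdot\frac{e^{a\omega_i\tilde A_j(\theta)}}{2\cosh(a\tilde A_j(\theta))}.$$
Its gradient vanishes outside $[0,1]$. On cell $l$ it equals
$$g_i=aA_l'\,\big(\tanh(aA_l)-y_{il}\big),\qquad y_{il}=\begin{cases}\sigma_i,&j=l,\\ s_{jl}\,\omega_i,&j\ne l.\end{cases}\tag{12}$$
Hence $|f_i'|\lesssim aJ\lesssim c_0$ and $|f_i''|\lesssim aJ^2\lesssim c_0L$. Property 1 follows for small $c_0$.

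Let $\Sigma_j$ and $\Omega_j$ be the sums of the $\sigma_i$ and the $\omega_i$ over group $j$. By (12), a query in cell $l$ reveals at most one random sign, whose mean is
$$\bar y_l=\frac1n\Big(\Sigma_l+\sum_{j\ne l}s_{jl}\Omega_j\Big).$$
The log-likelihood ratio against uniformly distributed data is
$$\ell(\theta)=a\sum_j\big(\Sigma_jA_j+\Omega_j\tilde A_j\big)(\theta)-r(\theta),\tag{13}$$
where $0\le r\le na^2=c_0^2$ and $r$ does not depend on the data. So the posterior and the oracle depend only on $w=(\Sigma_j,\Omega_j)_{j\le J}$.

Define $\mathcal G=\{\|\ell\|_\infty\le1\}$. On $\mathcal G$, the posterior is a perturbation of the standard Gaussian whose log-density ratio has oscillation at most $2$. Property 2 follows, with the Holley–Stroock principle giving the bound on $C_P$.

**A typical set.** Let $\mathbb U$ be the law of $w$ under uniform data. Let $\mathcal G_0$ be the event that all partial sums of $(\Sigma_j)$ and of $(\Omega_j)$ are at most $10\sqrt n$ in absolute value. Kolmogorov's inequality gives $\mathbb U(\mathcal G_0)\ge0.98$.

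On cell $l$, the sum in (13) is an affine function of $A_l\in[-1,1]$ with slope $n\bar y_l$. At a cell endpoint, the sequence $(A_j)_j$ has the form $(1,\dots,1,-1,\dots,-1)$, and $(\tilde A_j)_j=\pm(A_j)_j$. On $\mathcal G_0$, the sum is therefore bounded by $60\sqrt n$ everywhere. For $c_0$ and $c$ small, and using $n\ge c^{-2}$, we get
$$\|\ell\|_\infty\le\tfrac12,\qquad|\bar y_l|\le60/\sqrt n\le\tfrac14 .$$

**A shift that cannot be detected.** Set
$$k=\Big\lfloor\frac1{100}\min\Big\{\frac{\sqrt n}J,\frac n{\sqrt T}\Big\}\Big\rfloor,$$
which is at least $1$ for $c$ small. Let $w'$ be obtained from $w$ by adding $2k$ to every $\Sigma_j$.

First we compare the laws of $w$ and $w'$ under $\mathbb U$. If $b_i$ are the probabilities of $\mathrm{Bin}(m,\frac12)$ and $R\sim\mathrm{Bin}(m+1,\frac12)$, then
$$\sum_i\big(\sqrt{b_i}-\sqrt{b_{i-1}}\big)^2\le\sum_i\frac{(b_i-b_{i-1})^2}{b_i+b_{i-1}}=2\,\mathbb E\Big(\frac{m+1-2R}{m+1}\Big)^2=\frac2{m+1}.$$
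The Hellinger distance satisfies the triangle inequality, its square is subadditive over products, and it dominates total variation. Since $m_j+1\ge n/J$, the two laws are within total variation distance $\sqrt2\,kJ/\sqrt n\le0.02$. In particular, $w'$ corresponds to a valid dataset with probability at least $0.98$.

Now fix $w\in\mathcal G_0$ with $w'$ valid. The shift changes each $\bar y_l$ by $2k/n$. One query contributes relative entropy at most $(2k/n)^2/(1-\bar y_l^2)\le5k^2/n^2$. By the chain rule and Pinsker's inequality, the transcripts under $w$ and $w'$ are within total variation distance $0.02$.

**The shift moves the posterior.** It adds to $\ell$ the nondecreasing function $\Phi=2ka\sum_jA_j$, which ranges from $-2kaJ$ to $2kaJ$. Since $2kaJ\le\frac12$, we have $w'\in\mathcal G$.

Let $\phi=\mathbf 1\{\theta\ge1\}-\mathbf 1\{\theta\le0\}$, and let $\pi_z\propto e^{z\Phi}\pi$ for $z\in[0,1]$. Each $\pi_z$ is at least $e^{-2}$ times the prior. Both $\phi$ and $\Phi$ are nondecreasing, so
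$$\frac{\mathrm d}{\mathrm dz}\mathbb E_{\pi_z}\phi=\mathrm{Cov}_{\pi_z}(\phi,\Phi)\ge8kaJ\,\pi_z(\theta\ge1)\,\pi_z(\theta\le0)\gtrsim kaJ .$$
Thus $\bar\phi(w')-\bar\phi(w)\ge2\rho$ for a number $\rho>0$, independent of $w$, with
$$\rho^2\gtrsim\frac{k^2J^2}n\gtrsim\min\Big\{1,\frac{Ln^{3/2}}T\Big\}.$$

**Conclusion.** For valid $w\in\mathcal G$, let $\mathrm{err}(w)=\Pr(|\hat\phi-\bar\phi(w)|\ge\rho\mid w)$. Set $\mathrm{err}(w)=0$ otherwise. On a set of $\mathbb U$-probability at least $0.96$, the bounds above give $\mathrm{err}(w)+\mathrm{err}(w')\ge0.98$. Hence $2\,\mathbb E_{\mathbb U}\mathrm{err}+0.02\ge0.94$, that is, $\mathbb E_{\mathbb U}\mathrm{err}\ge0.46$.

The true marginal law of $w$ has density $\int e^{\ell}\,\mathrm d\mathrm N(0,1)$ with respect to $\mathbb U$, and this density is at least $1/e$ on $\mathcal G$. The probability in property 3 is therefore at least $0.46/e>1/7$. ∎

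### A.6 Proof of Corollary 2

The residual $r_i=x_i-H_i(\theta^*)$ is standard Gaussian and independent of $\theta^*$. At $\theta^*$,
$$g_i=-r_i\nabla H_i,\qquad\nabla^2f_i=\nabla H_i\nabla H_i^\top-r_i\nabla^2H_i .$$
So Assumption 1 holds with $\mathcal I_i=\nabla H_i\nabla H_i^\top$.

Let $A=1+\max_j|a_j|$. The function $\tanh$ and its first two derivatives are bounded by $1$, so $\|\nabla H_i\|\le A$. The matrix $\nabla^2H_i$ is block diagonal, with one block per hidden unit, and each block has norm at most $A/\sqrt m$.

Since $q\ge\log d\ge\log m$, we have $\|A\|_q\lesssim\sqrt q$. Assumption 2 therefore holds with $G\lesssim q$ and $L\lesssim q/\sqrt m$. Substituting these values into $\Lambda$ proves the corollary. ∎
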